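# Learning with Limited Memory: The Extent of Rule Stickiness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with few mental states may do best by cancelling signals at fixed integer rates, even when those rates are slightly wrong. Chatterjee and Hu (2023) proved this for Wald's problem on an unspecified neighbourhood of an environment where the rates are right. We determine that neighbourhood asymptotically. With finitely many full-support signals, a sufficiently wide continuation region and no ties at its boundaries, the neighbourhood rescaled by the number $K$ of states has a convex limit, which we characterize. For two signals we also give bounds that are uniform in the cancellation rates. Consequently, for almost every two-signal structure with a sufficiently wide continuation region and almost every prior in that region, a cancellation rule is exactly optimal among all $K$-state stochastic automata for a set of $K$ of positive lower logarithmic density.

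**JEL classification:** D81, D83.

**Key words:** Bounded memory, finite automata, heuristics, rule stickiness, sequential analysis.

## 1 Introduction

Simple rules are often applied in environments they do not quite fit. Chatterjee and Hu (2023), henceforth CH, showed that this can be optimal. They study Wald's (1947) sampling problem for a decision-maker restricted to a finite automaton with $K$ updating states. When the log likelihood-ratios of the signals are in rational proportion, Bayesian learning reduces to keeping an integer counter. Their Theorems 5.1 and 5.2 show that, for each $K$ large enough to hold the counter, it remains optimal in some neighbourhood of such an environment, even against automata that randomize. They call this *rule stickiness*.[^1]

Their proof uses continuity and compactness, and gives no size for the neighbourhood. This leaves two questions. How much memory does it take to beat a slightly wrong rule? And does stickiness survive in a typical fixed environment as memory grows, or does it retreat to the rational ones?

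### Main results

Our main result, Theorem 4.1, locates the boundary of rule stickiness for any finite set of full-support signals. It assumes that the continuation region is sufficiently wide and that the benchmark counter never lands exactly on a stopping threshold. Perturb the log likelihood-ratios by $\eta/K$. For large $K$ the counter is optimal if
$$\gamma(\eta)<g_+\quad\text{and}\quad\gamma(-\eta)<g_-,$$
and it is beaten if either inequality is strictly reversed. Here $g_+$ and $g_-$ measure how far beliefs can drift before a decision changes. The convex function $\gamma$ measures how much drift one memory state can keep track of. With two signals, this gives the exact asymptotic endpoints of the interval in CH's theorem.

Our second result, Theorem 5.1, concerns two signals and is uniform in the cancellation rates. It shows that the memory needed to beat a cancellation rule is roughly the number of periods until the rule can first err.

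Uniformity lets us fix an irrational environment and vary the rule. Suppose there are two signals and the continuation region is sufficiently wide. For almost every prior in that region, multiplying memory by an arbitrarily large factor is sometimes worthless if and only if the relative strength of the signals has unbounded partial quotients (Theorem 5.2). Almost every number has this property. Moreover, the set of environments in which a cancellation rule is optimal has measure bounded away from zero as $K$ grows (Corollary 5.1).

### Methodological contributions and related literature

The model, the cancellation rules and the fixed-$K$ stickiness theorem are due to CH, who build on the multi-self consistency of Piccione and Rubinstein (1997) and Wilson (2014). Chatterjee, Guryev and Hu (2022) study simple rules when the state of nature changes. We do not use multi-self consistency. We instead examine the first period in which a competing automaton departs from the counter.

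Two steps make this work. First, each state of the competitor can closely imitate at most one counter value. This adapts Moore's (1956) distinguishing experiments to random transitions. Second, the drift that $K$ states can track is additive in $K$ up to a bounded error. The proof uses the standard conditioning of a Markov chain on its endpoint (Doob's $h$-transform), together with rare transitions in the manner of Hellman and Cover (1970).

The literature following Hellman and Cover mainly studies error probabilities; see the survey by Berg, Ordentlich and Shayevitz (2023) and, recently, Managoli and Prabhakaran (2026). Our question is when a given small rule is exactly optimal. The dichotomy in Theorem 5.2 has a combinatorial precedent in the periodic approximation of Sturmian words (Adamczewski and Bugeaud, 2011).

[^1]: Numbered results of CH refer to their version of May 18, 2021.

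## 2 The model

The state of nature is $\theta\in\{H,L\}$, and the decision-maker (DM) has prior $\pi_0$ on $H$. In each period $t=0,1,\dots$ she either stops with action $a^H$ or $a^L$, or continues and observes a signal. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. The discount factor is $\delta\in(0,1)$, and $\bar u=\max\{u^H,u^L\}$.

Given $\theta$, signals are i.i.d. on a finite set $X$, with probabilities $\mu^\theta_x>0$. We hold payoffs and $\delta$ fixed and call $(\mu,\pi_0)$ an *environment*. The prior log-odds is $r_0=\ln[\pi_0/(1-\pi_0)]$, and signal $x$ adds $r_x=\ln(\mu^H_x/\mu^L_x)$ to it.

Let $V^*(\pi)$ be the unconstrained value at belief $\pi$, and $W(\pi)$ the value when at least one more signal must be taken. The function $W$ is a supremum of functions $\pi v_H+(1-\pi)v_L$ with $0\le v_\theta\le\delta u^\theta$. Hence $\pi u^H-W(\pi)$ and $W(\pi)-(1-\pi)u^L$ both increase, at rate at least $(1-\delta)\min\{u^H,u^L\}$. Each has one zero in $(0,1)$. Denote the log-odds of these zeros by $\bar r$ and $\underline r$, respectively.

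We assume $\underline r<r_0<\bar r$. The Bayesian rule continues on $(\underline r,\bar r)$, takes $a^H$ above this interval, and takes $a^L$ below it.

For $d\in(0,1]$, a decision at log-odds $r$ is a *$d$-mistake* if it is:

- $a^H$ with $r\le\bar r-d$;
- $a^L$ with $r\ge\underline r+d$; or
- continuing with $r\notin(\underline r-d,\bar r+d)$.

**Lemma 2.1.** *The thresholds are continuous in $\mu$. For each compact set of environments there is $c\in(0,\bar u]$ such that any continuation that begins with a $d$-mistake at belief $\pi$ earns at most $V^*(\pi)-cd$.*

Let $R(d)$ be the least positive integer $R$ with $\bar u\delta^R\le cd/2$, so that $R(d)=O(1+\ln(1/d))$. A continuation whose first $R(d)$ decisions are Bayesian earns at least $V^*(\pi)-cd/2$.

## 3 Finite automata and cancellation rules

A *$K$-state stochastic finite-state automaton* (SFSA) has at most $K$ updating states, at which it continues, and two action states, at which it stops. It starts in a fixed state and moves from $z$ to $z'$ on signal $x$ with probability $\tau(z,x;z')$. It is *deterministic* (a DFSA) if all these probabilities are zero or one. We write $U(A)$ for the payoff of an automaton $A$, and $U_K$ for the maximum over $K$-state SFSA, which exists by compactness.

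A *cancellation rule* $M$ consists of integers $(m_x)_{x\in X}$, of both signs and with greatest common divisor one, and a set $I\ni0$ of $n$ consecutive integers. A counter starts at $0$ and adds $m_x$ on signal $x$. The rule continues while the counter is in $I$, takes $a^H$ above $I$, and takes $a^L$ below $I$. It is thus an $n$-state DFSA. Throughout we assume
$$n\ge\max_x m_x-\min_x m_x.\tag{1}$$
For two signals, this follows from CH's condition (31).

Under (1), the counter can move between any two points of $I$ without leaving $I$. Indeed, every integer is a sum of steps $m_x$. While steps of both signs remain to be used, (1) ensures that one of them stays in $I$. Once only one sign remains, the path is monotone. A shortest such path has at most $n-1$ steps, and a shortest nonempty return has at most $n$.

An automaton *replicates* $M$ if it almost surely takes the same decision in every period. We call $M$ *strictly $K$-optimal* if $n\le K$ and every $K$-state SFSA either replicates $M$ or earns strictly less.

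### Drift per state

To improve on $M$, an automaton must imitate it for a long time while recording something that the counter ignores. The following definition describes this imitation phase.

Fix weights $w_x>0$ with $\sum_xw_x\le\lambda<1$. In applications $w_x$ is $\delta\mu_x^\theta$ or a small modification of it.

**Definition 3.1.** A *lift* of $M$ is a finite set of nodes $a$, with labels $\iota(a)\in I$ and numbers $\tau(a,x;b)\ge0$. We require $\sum_b\tau(a,x;b)\le1$, and $\tau(a,x;b)>0$ only if $\iota(b)=\iota(a)+m_x$.

The weight of a path is the product of $w_x\tau(a,x;b)$ over its steps, and the empty path has weight one. Let $G(a,b)$ be the total weight of the paths from $a$ to $b$. When $G(a,b)>0$, dividing by it gives a probability distribution on these paths, called a *bridge*.

For $\eta\in\mathbb R^X$, the *score* of a path or history is $S=\sum_t\eta_{x_t}$. Write $\|\eta\|=\max_x|\eta_x|$, and define
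$$\Gamma_K(\eta,w)=\sup\{\mathbb E S:\text{ bridges in lifts with at most }K\text{ nodes}\}.\tag{2}$$

**Proposition 3.1.** *The limit $\gamma(\eta,w)=\lim_K\Gamma_K(\eta,w)/K$ exists, and for every $K\ge1$,*
$$|\Gamma_K(\eta,w)-K\gamma(\eta,w)|\le\frac{4n\|\eta\|}{(1-\lambda)^2}.\tag{3}$$
*The function $\gamma$ is nonnegative and jointly continuous. It is convex and positively homogeneous in $\eta$.*

Thus the finite-dimensional problems (2) determine $\gamma$ with an explicit error.

### The first disagreement

Run $M$ and a $K$-state SFSA $A$ on the same signals. Let $D$ be the first period in which their decisions differ, with $D=\infty$ if there is none and $\delta^\infty=0$. If $A$ does not replicate $M$, define
$$\hat{\mathbb P}_\theta(E)=\mathbb E_\theta[\delta^D\mathbf 1_E]\big/\mathbb E_\theta[\delta^D].$$
Let $S_D$ be the score of the history at period $D$. Put $\beta=\tfrac12(\delta\min_{x,\theta}\mu_x^\theta)^n$.

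Call a history reached by $M$ *$d$-safe* if the following holds at that history and at all its extensions by fewer than $R(d)$ signals that $M$ reaches: the log-odds is at least $d$ from both thresholds, and $M$'s decision is Bayesian.

**Proposition 3.2.** *Suppose $A$ does not replicate $M$.*

1. *Let $s\ge0$ satisfy $\delta e^{s\|\eta\|}\le1$. Suppose $\ln\mathbb E e^{sS}\le\Phi$ for all bridges in lifts with at most $K$ nodes and weights $\delta\mu^\theta$, where $\Phi\ge0$. Then*
$$\hat{\mathbb E}_\theta\, e^{sS_D}\le\beta^{-1}e^{s\|\eta\|+\Phi}.\tag{4}$$
*If $A$ is deterministic, only lifts with $\tau\in\{0,1\}$ need be considered.*

2. *If, for both $\theta$, the $\hat{\mathbb P}_\theta$-probability that the history at $D$ is not $d$-safe is at most $cd/(4\bar u)$, then $U(A)<U(M)$.*

Part 1 holds however small the probability of disagreement is. This is what allows us to prove exact optimality.

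## 4 The extent of rule stickiness

### 4.1 General signal structures

A *benchmark* is an environment $(\bar\mu,\pi_0)$ in which $r_x=m_x\rho$ for some $\rho>0$, and neither threshold lies in $r_0+\rho\mathbb Z$. Its Bayesian rule is the cancellation rule $M$ with
$$I=\{j\in\mathbb Z:\underline r<r_0+j\rho<\bar r\},$$
which we assume satisfies (1). Let $g_+$ be the least $y>0$ such that $r_0+y+\rho\mathbb Z$ contains a threshold. Define $g_-$ in the same way, with $-y$ in place of $y$.

Write $\gamma(\eta)=\gamma(\eta,\delta\bar\mu^\theta)$. This does not depend on $\theta$, since all paths from $a$ to $b$ have the same likelihood ratio $e^{\rho(\iota(b)-\iota(a))}$.

**Theorem 4.1.** *Fix a benchmark satisfying (1). Keep its prior, let $\mu^K\to\bar\mu$, and suppose that for some $\rho_K\to\rho$,*
$$K\,(r^K_x-m_x\rho_K)\to\eta_x\quad\text{for all }x\in X.\tag{5}$$

1. *If $\gamma(\eta)<g_+$ and $\gamma(-\eta)<g_-$, then $M$ is strictly $K$-optimal under $\mu^K$ for all large $K$.*
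2. *If $\gamma(\eta)>g_+$ or $\gamma(-\eta)>g_-$, then $U(M)<U_K$ under $\mu^K$ for all large $K$.*

The set of $\eta$ in part 1 is open and convex, and contains the origin. The factor $\rho_K$ allows the overall strength of the signals to converge at any rate. Only errors in their proportions have to be of order $1/K$.

### 4.2 Two signals

Let $X=\{h,\ell\}$ with $r_h>0>r_\ell$, and put
$$\Lambda=r_h-r_\ell,\qquad\alpha=r_h/\Lambda.$$
Any cancellation rule with $m_h>0$ has $m_h=p$ and $m_\ell=p-q$ for coprime integers $0<p<q$. Condition (1) then reads $n\ge q$. For both signals,
$$r_x-m_x\Lambda/q=\Lambda(\alpha-p/q).\tag{6}$$
Drift is therefore proportional to elapsed time, and only the number $\kappa=\gamma((1,1))$ matters.

**Corollary 4.1.** *Fix a two-signal benchmark with $n\ge q$. Vary $\mu_h^H$ around its benchmark value $\mu^o$, holding $\mu_\ell^L$ fixed. Let $\underline\mu_K$ and $\bar\mu_K$ be the endpoints of the largest interval containing $\mu^o$ on which $M$ is optimal among $K$-state SFSA. Then*
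$$K(\bar\mu_K-\mu^o)\to\frac{g_-\Xi}{\kappa},\qquad K(\mu^o-\underline\mu_K)\to\frac{g_+\Xi}{\kappa},\qquad\text{where }\ \Xi=\frac{\mu^o(1-\mu^o)\Lambda}{\mu^or_h+(1-\mu^o)r_\ell}$$
*is evaluated at the benchmark.*

CH's Theorem 5.2(1) says that this interval contains $\mu^o$ in its interior. The corollary gives both endpoints to first order.

To evaluate $\kappa$, let $\omega=\delta^q(\bar\mu_h^\theta)^{q-p}(\bar\mu_\ell^\theta)^p$ be the weight of a shortest cycle of the counter. It is the same for both $\theta$.

**Proposition 4.1.** *Fix a two-signal benchmark with $n\ge q$.*

1. *We have $1/(1-\omega)\le\kappa\le1/(1-\delta^q)$. If $n=q$, then $\kappa=1/(1-\omega)$.*
2. *In the symmetric case $q=2$, we have $\kappa_n-1/n\le\kappa\le\kappa_n$, where*
$$\kappa_n=\frac1n\sum_{k=1}^n\frac1{1-2\sqrt\omega\cos(k\pi/(n+1))}.$$
3. *Let $n=q$, $\mu^K\to\bar\mu$ and $K\Lambda_K(\alpha_K-p/q)\to y$. Suppose $(1-\omega)g_+<y<g_+$ or $(1-\omega)g_-<-y<g_-$. Then, for all large $K$, every optimal $K$-state SFSA randomizes.*

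The constant $\kappa$ exceeds one because an automaton can circulate within a block of states before moving on. Each state then accounts for more than one period. Part 3 shows that, when $n=q$, the automata that first beat $M$ must randomize. For the benchmark in CH's numerical example ($n=q=2$, $\delta=0.914$, $\mu^o=0.7$), we have $\kappa\approx1.213$.

## 5 Rule stickiness in generic environments

We continue with two signals, but now let $\alpha$ be arbitrary. Call an environment *regular* if
$$\underline r<r_0<\bar r\quad\text{and}\quad\bar r-\underline r>\Lambda.\tag{7}$$
The second inequality is CH's condition (31).

For coprime $0<p<q$, let $M^{p/q}$ be the cancellation rule with steps $(p,p-q)$ and
$$I=\mathbb Z\cap(\underline j,\bar j),\qquad\text{where }\ \underline j=q(\underline r-r_0)/\Lambda,\quad\bar j=q(\bar r-r_0)/\Lambda.$$
On any compact set of regular environments, its size satisfies $q\le n\le C_1q$ for some constant $C_1$.

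Put $\varepsilon=q\alpha-p$. By (6), a history of length $t$ with counter value $j$ has log-odds
$$r_0+(j+t\varepsilon)\Lambda/q.\tag{8}$$
Suppose $\varepsilon\ne0$ and neither $\underline j$ nor $\bar j$ is an integer. Let $g$ be the smaller of the fractional parts of $\underline j$ and $\bar j$ if $\varepsilon>0$, and of $-\underline j$ and $-\bar j$ if $\varepsilon<0$. By (8), all of the rule's decisions are Bayesian before period
$$T=g/|\varepsilon|.$$

**Theorem 5.1.** *For each compact set of regular environments there is a constant $C$, independent of $p$ and $q$, with the following property. Suppose $0<|\varepsilon|\le1$ and $\underline j,\bar j\notin\mathbb Z$. Put $E=C(q+\ln(1/|\varepsilon|))$.*

1. *Every SFSA with at most $(1-\delta^{q/2})(T-E)$ updating states either replicates $M^{p/q}$ or earns strictly less.*
2. *Some DFSA with at most $T+E$ updating states earns strictly more than $M^{p/q}$.*

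Let $K^*$ be the least $K$ with $U_K>U(M^{p/q})$. The rule is optimal for all $n\le K<K^*$, and the theorem gives $K^*/T\to1$ whenever $q\to\infty$ and $E/T\to0$.

The *lower logarithmic density* of a set of positive integers is $\liminf_{Z\to\infty}(\ln Z)^{-1}\sum1/K$, where the sum runs over its elements $K\le Z$.

**Theorem 5.2.** *Fix a two-signal structure with $\bar r-\underline r>\Lambda$ and $\alpha$ irrational. Consider priors $r_0\in(\underline r,\bar r)$.*

1. *If the continued fraction of $\alpha$ has unbounded partial quotients, then for almost every prior there is a sequence of convergents $p/q$ along which $K^*/T\to1$ and $K^*/n\to\infty$.*
2. *Suppose $\alpha$ lies outside a fixed Lebesgue-null set. Then, for almost every prior and every $B\ge1$, the following set has positive lower logarithmic density: the set of $K$ for which some cancellation rule with at most $K/B$ states is strictly $K$-optimal.*
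3. *If the partial quotients of $\alpha$ are bounded, then for every prior there is an integer $B$ such that $U_{BK}>U_K$ for all large $K$.*

Part 2 is a stickiness theorem for one fixed, typical environment. For a non-negligible set of memory sizes, the DM optimally behaves as a counter that needs only a small fraction of her states.

The conclusion also holds with $K$ fixed and the environment varying. The triple $(\Lambda,\alpha,r_0)$ determines a two-signal environment, and we use Lebesgue measure in these coordinates.

**Corollary 5.1.** *Fix a compact box of regular environments with nonempty interior. There is $c_1>0$ such that, for every $B\ge1$ and all large $K$, some cancellation rule with at most $K/B$ states is strictly $K$-optimal on a subset of the box of measure at least $c_1/B$.*

The interval around each individual rule shrinks as $K$ grows, but new rules become affordable fast enough to make up the lost measure.

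## 6 Concluding remarks

Rule stickiness has a sharp asymptotic boundary, set by the drift that each memory state can track. With two signals and a wide continuation region, it also recurs at arbitrarily large memory sizes in almost every environment.

Several questions remain. We have a closed form for $\kappa$ when $n=q$, and in general only the characterization (2)–(3) and the bounds of Proposition 4.1. Theorem 4.1 does not decide the boundary of the limiting region, and we do not describe the optimal automaton outside that region. The results of Section 5 are proved for two signals only.

## References

[1] Adamczewski, B. and Y. Bugeaud (2011). "Nombres réels de complexité sous-linéaire: mesures d'irrationalité et de transcendance." *Journal für die reine und angewandte Mathematik*, 658, 65–98.

[2] Berg, T., O. Ordentlich and O. Shayevitz (2023). "Statistical Inference with Limited Memory: A Survey." arXiv:2312.15225.

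[3] Chatterjee, K., K. Guryev and T.-W. Hu (2022). "Bounded Memory in a Changing World: Biases in Behaviour and Belief." *Journal of Economic Theory*, article 105556.

[4] Chatterjee, K. and T.-W. Hu (2023). "Learning with Limited Memory: Bayesianism vs Heuristics." *Journal of Economic Theory*, article 105642.

[5] Einsiedler, M. and T. Ward (2011). *Ergodic Theory with a View towards Number Theory*. Springer.

[6] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory." *Annals of Mathematical Statistics*, 41, 765–782.

[7] Khinchin, A. Ya. (1964). *Continued Fractions*. University of Chicago Press.

[8] Kuipers, L. and H. Niederreiter (1974). *Uniform Distribution of Sequences*. Wiley.

[9] Managoli, M. A. and V. M. Prabhakaran (2026). "Memory Constrained Adversarial Hypothesis Testing." arXiv:2605.12063.

[10] Moore, E. F. (1956). "Gedanken-Experiments on Sequential Machines." In *Automata Studies*, Princeton University Press, 129–153.

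[11] Piccione, M. and A. Rubinstein (1997). "On the Interpretation of Decision Problems with Imperfect Recall." *Games and Economic Behavior*, 20, 3–24.

[12] Wald, A. (1947). *Sequential Analysis*. Wiley.

[13] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing." *Econometrica*, 82, 2257–2294.

## Appendix: Proofs

### Proof of Lemma 2.1

Replace $\mu$ by $\mu'$ and couple the first $R$ signals. The payoff of any rule in state $\theta$ changes by at most $\bar u(\delta^R+R\|\mu^\theta-\mu'^\theta\|_1)$. Hence $W$ is continuous in $\mu$, uniformly in $\pi$. The slope bounds of Section 2 then give continuity of the thresholds.

The same slope bounds show that a $d$-mistake loses at least $(1-\delta)\min\{u^H,u^L\}$ times the distance, in probability, to the relevant threshold. On a compact set of environments the thresholds are bounded in log-odds, so this distance is at least a constant times $d$. □

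### Proof of Proposition 3.1

**Step 1: length.** Let $Z$ be the length of a bridge from $a$ to $b$ in a lift with at most $K$ nodes. Its expected number of visits to a node $e$ is $G(a,e)G(e,b)/G(a,b)$.

Let $F(a,e)$ be the weight of the paths from $a$ that visit $e$ only at their end. Then $G(a,e)=F(a,e)G(e,e)$ and $F(a,e)G(e,b)\le G(a,b)$, with equality if every path from $a$ to $b$ visits $e$. The paths of length $t$ from any node have total weight at most $\lambda^t$. Hence
$$\mathbb EZ+1\le\sum_eG(e,e)\le\frac K{1-\lambda}.\tag{9}$$
In particular, $0\le\Gamma_K\le K\|\eta\|/(1-\lambda)$, where the lower bound comes from the one-node lift without transitions.

**Step 2: changing the weights.** Replacing $w_x$ by $w_xe^{t\eta_x}$ multiplies the weight of each path by $e^{tS}$. Therefore, if $\lambda e^{s\|\eta\|}<1$,
$$\ln\mathbb E_we^{sS}=\int_0^s\mathbb E_{we^{t\eta}}S\,dt.\tag{10}$$
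Apply this with $\eta\equiv1$ and use (9). For fixed $K$ and $\lambda$, we obtain an exponential moment of $Z$ that is bounded uniformly over bridges and weights.

The derivative of $\mathbb ES$ in $\ln w_x$ is the covariance of $S$ with the number of $x$-signals. It is at most $\|\eta\|\mathbb EZ^2$ in absolute value. So the functions $\mathbb ES$ in (2) are locally equi-Lipschitz in $(\eta,\ln w)$, and $\Gamma_K$ is jointly continuous.

**Step 3: cutting.** We claim that
$$\Gamma_{K+K'}\le\Gamma_K+\Gamma_{K'}+\frac{3\|\eta\|}{(1-\lambda)^2}.\tag{11}$$
Take a bridge from $a$ to $b$ on at most $K+K'$ nodes. Order the nodes by $G(\cdot,b)$. Split them into a lower set $B^-$ of at most $K$ nodes and an upper set $B^+$ of at most $K'$ nodes.

Suppose the path first visits $B^+$ at $e$. Its remainder is then the bridge from $e$ to $b$. Writing $G_t$ for the weight of paths of length $t$, the probability that it is in $B^-$ exactly $t$ steps later is
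$$\sum_{e'\in B^-}G_t(e,e')\frac{G(e',b)}{G(e,b)}\le\lambda^t.$$

Remove from the path its maximal initial segment in $B^-$ and its maximal final segment in $B^+$. By the last display, the expected number of steps that remain is at most $2+\sum_tt\lambda^t\le3/(1-\lambda)^2$. Given the rest of the path, each removed segment is a bridge in the lift restricted to $B^-$ or to $B^+$. Their expected scores are therefore at most $\Gamma_K$ and $\Gamma_{K'}$. This proves (11).

**Step 4: chaining.** Take a bridge from $a$ to $b$ on at most $R$ nodes, with mean score $s_0$. For $\zeta\in(0,1)$, form a *module* as follows.

- Multiply all its transition probabilities by $1-\zeta$.
- Add an entry node labelled $0$, and a deterministic path of new nodes from it to $a$.
- Add a path of new nodes from $b$ to the entry node of the next module. Its first transition has probability $\zeta$ and the others have probability one.

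By (1), each added path can be chosen with between $1$ and $n$ steps. So a module has fewer than $R+2n$ nodes.

The bridge through $J$ modules in series consists of $J$ i.i.d. passages. By Step 2, as $\zeta\to0$ the mean score of a passage tends to a number that is at least $s_0-2n\|\eta\|$. Hence
$$\Gamma_{J(R+2n)}\ge J(\Gamma_R-2n\|\eta\|).\tag{12}$$

**Step 5: the limit.** By (11), the sequence $\Gamma_K+3\|\eta\|/(1-\lambda)^2$ is subadditive. Fekete's lemma gives the limit $\gamma$ and the bound $\Gamma_K\ge K\gamma-3\|\eta\|/(1-\lambda)^2$.

Letting $J\to\infty$ in (12) gives $\Gamma_R\le R\gamma+2n(\gamma+\|\eta\|)$. Since $\gamma\le\|\eta\|/(1-\lambda)$, inequality (3) follows.

By (3), $\Gamma_K/K\to\gamma$ locally uniformly, so $\gamma$ is continuous. Each $\Gamma_K$ is a supremum of linear functions of $\eta$, which gives convexity and homogeneity. □

### Proof of Proposition 3.2

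**(1)** Fix $\theta$. For an updating state $z$ of $A$ and $j\in I$, let $f(z,j)=\mathbb E_\theta[\delta^D]$ when the two automata start from $z$ and $j$. We first show that
$$f(z,i)+f(z,j)\ge2\beta\quad\text{for }i<j\text{ in }I.\tag{13}$$

By (1), some word of at most $n$ signals takes the counter from $j$ to $\max I+1$, leaving $I$ only at its last step. Along this word, $M$ started at $j$ ends with $a^H$. Started at $i$, its counter is lower throughout, so it does not take $a^H$. Every run of $A$ from $z$ along the word thus disagrees with one of the two by period $n$. The word has probability at least $(\min\mu_x^\theta)^n$, which proves (13).

Call $(z,j)$ *matched* if $f(z,j)<\beta$. By (13), each $z$ belongs to at most one matched pair. The matched pairs, labelled by $j$ and joined by $A$'s transition probabilities, form a lift with at most $K$ nodes. If $A$ is deterministic, this lift has $\tau\in\{0,1\}$.

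On $\{D<\infty\}$, let $\sigma\le D$ be the first period in which the current pair of states is not a matched pair. At that period either the decisions differ, or both automata continue from an unmatched pair. In both cases, the expected value of $\delta^{D-\sigma}$ from that pair is at least $\beta$.

Suppose $\sigma\ge1$. Condition on the transition by which the matched set is left, but not on its date. Under $\hat{\mathbb P}_\theta$, the paths before and after this transition are independent, and they contribute to $\hat{\mathbb E}_\theta e^{sS_D}$ as follows.

- The earlier path is a bridge with weights $\delta\mu^\theta$, and contributes at most $e^\Phi$.
- The transition itself contributes at most $e^{s\|\eta\|}$.
- The later path contributes at most $1/\beta$. Indeed, its contribution is
$$\frac{\mathbb E_\theta[\delta^{D-\sigma}e^{s(S_D-S_\sigma)};D<\infty]}{\mathbb E_\theta[\delta^{D-\sigma}]},$$
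with expectations taken from the pair at $\sigma$. The numerator is at most one because $\delta e^{s\|\eta\|}\le1$.

If $\sigma=0$, only the last factor appears. This proves (4).

**(2)** Given the signals, $A$'s randomization is independent of $\theta$. Hence $U(A)-U(M)=\mathbb E[\delta^D\Delta]$, where $\Delta$ is the difference between the two continuation payoffs at the posterior of period $D$.

We always have $\Delta\le\bar u$. At a $d$-safe history, $A$ makes a $d$-mistake, while $M$'s next $R(d)$ decisions are Bayesian. There $\Delta\le-cd/2$. Since $cd/(4\bar u)\le1/4$,
$$U(A)-U(M)\le\mathbb E[\delta^D]\left(-\frac34\cdot\frac{cd}2+\frac{cd}4\right)<0.\qquad\square$$

### Proof of Theorem 4.1

Put $\eta^K_x=K(r_x^K-m_x\rho_K)$, and compute scores under $\mu^K$ with $\eta^K$. A history with counter value $j$ and score $S$ then has log-odds
$$r_0+j\rho_K+S/K.\tag{14}$$

**(1)** Choose $d\in(0,1]$ with $\gamma(\pm\eta)+4d<g_\pm$. By continuity of $\gamma$, there is $s>0$ such that, for all large $K$, both $\theta$ and all $t\in[0,s]$,
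$$\delta e^{s\|\eta^K\|}\le\sqrt\delta\qquad\text{and}\qquad\gamma\big(\pm\eta^K,\ \delta\mu^{K,\theta}e^{\pm t\eta^K}\big)\le\gamma(\pm\eta)+d.$$
By (3) and (10), Proposition 3.2(1) applies to $\pm\eta^K$ with $\Phi=sK(\gamma(\pm\eta)+d)+O(1)$. Markov's inequality gives
$$\hat{\mathbb P}_\theta\big(\pm S_D/K>\gamma(\pm\eta)+2d\big)=O(e^{-sKd}),$$
uniformly over the $K$-state SFSA that do not replicate $M$.

Outside these two events, $S_D/K\in[-g_-+2d,\ g_+-2d]$. For $y$ in this interval, $r_0+j\rho+y$ is at least $2d$ from both benchmark thresholds, and on the same side of each as $r_0+j\rho$.

Now $M$ reaches only finitely many counter values, $\rho_K\to\rho$, and the thresholds converge. Also, $R(d)$ further signals change $S/K$ by $O(1/K)$. By (14), the history at $D$ is therefore $d$-safe for large $K$. Proposition 3.2(2) completes the proof.

**(2)** By symmetry, assume $\gamma(\eta)>g_+$, and fix $y\in(g_+,\gamma(\eta))$. Let $j^*$ be such that $r_0+j^*\rho+g_+$ is a threshold. Then $j^*=\max I$ or $j^*=\min I-1$.

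At log-odds $r^*=r_0+j^*\rho+y$, the decision that $M$ takes at $j^*$ is a $d$-mistake in the benchmark, for some $d>0$. Let $F$ be the benchmark Bayesian rule from $r^*$, truncated after $R(d)$ periods. It is a fixed DFSA, and at $r^*$ it earns strictly more than $M$ continued from $j^*$. By continuity, this remains true for log-odds near $r^*$ and signal probabilities near $\bar\mu$.

Since $\Gamma_R/R\to\gamma(\eta)>y$, Step 4 above supplies a fixed module with fewer than $R+2n$ nodes and benchmark mean score $\bar s>y(R+2n)$. Put $J=\lfloor yK/\bar s\rfloor$.

Construct an automaton $A_K$ from the following parts:

- $J$ modules in series, starting at the entry node of the first;
- after the last module, a fixed path that takes the counter from $0$ to $j^*$ and ends in the initial state of $F$;
- a copy of $F$ and a copy of $M$.

Send all transition probability not used by the modules or the path to the state of $M$ with the correct counter value. This is an action state if the counter leaves $I$. The automaton has at most $J(R+2n)+O(1)$ states, which is at most $K$ for large $K$.

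Let $\sigma$ be the period in which $A_K$ enters $F$, and put $Z_\theta=\mathbb E_\theta[\delta^\sigma]>0$. Until then $A_K$ behaves as $M$. Writing $v_\theta$ for continuation payoffs and $\mathbf P_0$ for the prior,
$$U(A_K)-U(M)=\sum_\theta\mathbf P_0(\theta)Z_\theta\,[v_\theta(F)-v_\theta(M,j^*)].$$
This is positive if $r_0+\ln(Z_H/Z_L)$ is close enough to $r^*$ and $K$ is large.

By (14) and the independence of the passages,
$$\ln(Z_H/Z_L)=j^*\rho_K+J\ln\mathbb E_Ke^{S/K}+O(1/K),$$
where $\mathbb E_K$ refers to one passage with weights $\delta\mu^{K,L}$. By Step 2, the length of a passage has a uniformly bounded exponential moment, and $\mathbb E_KS\to\bar s$. Hence $\ln\mathbb E_Ke^{S/K}=(\bar s+o(1))/K$. It follows that $r_0+\ln(Z_H/Z_L)\to r^*$. □

### Proof of Corollary 4.1

We have $dr_h/d\mu_h^H=1/\mu_h^H$ and $dr_\ell/d\mu_h^H=-1/(1-\mu_h^H)$. Hence $\Lambda\,d\alpha/d\mu_h^H=-1/\Xi$ at the benchmark.

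Suppose $K(\mu_h^{K,H}-\mu^o)\to t$. By (6), condition (5) holds with $\rho_K=\Lambda_K/q$ and $\eta=(-t/\Xi,-t/\Xi)$. Also $\gamma((y,y))=\kappa\max\{y,0\}$. So, for large $K$, $M$ is optimal if $-g_+\Xi/\kappa<t<g_-\Xi/\kappa$, and is not optimal if $t$ lies outside the closure of this interval.

The second statement bounds the upper limits of the two rescaled distances. If a lower limit were too small, there would be a subsequence of points at which $M$ is not optimal, with $t$ inside the open interval. Completing this subsequence to a sequence with the same $t$ contradicts the first statement. □

### Proof of Proposition 4.1

For $N\subseteq I$, let $t(N)=\sum_{j\in N}G(j,j)$ in the lift obtained by restricting $M$ to $N$. We first show that
$$\kappa\le\max_{\emptyset\ne N\subseteq I}\frac{t(N)}{|N|}.\tag{15}$$

Take a lift with $k_j$ nodes labelled $j$. Fix a closed path of the counter, specified by its starting value and its signals. The closed paths of the lift that lie above it have total weight $\prod_tw_{x_t}$ times the trace of a product of substochastic matrices. By cyclic invariance, this trace is at most the least $k_j$ along the path.

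Put $N_i=\{j:k_j\ge i\}$ for $i\ge1$. The least $k_j$ along the path equals the number of $i$ for which the path lies in $N_i$. Summing over closed paths gives $\sum_eG(e,e)\le\sum_it(N_i)$. Since $\sum_i|N_i|$ is the number of nodes, (9) yields (15).

**(1)** A closed path of the counter has length divisible by $q$. Thus $G(e,e)\le1/(1-\delta^q)$ in every lift, and (9) gives the upper bound.

Any $q$ consecutive counter values form a single cycle of weight $\omega$. Place copies of this cycle in series, and let the last transition of each copy lead to the next copy with probability $\zeta$. A passage through one copy has mean length $q/(1-(1-\zeta)\omega)$. Letting $\zeta\to0$ gives the lower bound.

If $n=q$, then $t(I)=q/(1-\omega)$, and proper subsets of $I$ contain no cycle. So (15) gives equality.

**(2)** Let $t_k$ be the value of $t$ on an interval of $k$ integers, with $t_0=0$. The difference $t_k-t_{k-1}$ is the weight of the closed paths in that interval that visit its top point. This is nondecreasing in $k$, so $t_k/k$ is nondecreasing.

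Every $N$ splits into intervals with no transitions between them. Thus (15) gives $\kappa\le t_n/n$. The weight matrix on $I$ is tridiagonal, with eigenvalues $2\sqrt\omega\cos(k\pi/(n+1))$, so $t_n/n=\kappa_n$.

For the lower bound, relabel $I$ as $\{1,\dots,n\}$ and place copies of $I$ in series. Enter the odd copies at $2$, and leave them from $n$ on signal $\ell$ with probability $\zeta$. Enter the even copies at $n-1$, and leave them from $1$ on signal $h$ with probability $\zeta$.

As $\zeta\to0$, the mean length of a passage through an odd copy, including its exit step, tends to the expected number of visits of the bridge from $2$ to $n$. This bridge must visit every $e\ge2$, so by Step 1 it does so $G(e,e)$ times on average. Its expected number of visits to $1$ is
$$G(2,1)G(1,n)/G(2,n)=w_hG(2,1)=G(1,1)-1.$$
The total is $t_n-1$. The even copies are symmetric, so $\kappa\ge(t_n-1)/n$.

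**(3)** Since $\kappa=1/(1-\omega)$, Theorem 4.1(2) gives $U_K>U(M)$ for large $K$. It remains to show that no $K$-state DFSA beats $M$.

When $n=q$, exactly one signal keeps the counter in $I$ at each value. In a lift with $\tau\in\{0,1\}$, each node therefore has at most one outgoing transition. The shortest path from $a$ to $b$ has fewer than $K$ steps, and every other path from $a$ to $b$ extends it. There is at most one extension by $t$ steps, and its relative weight is at most $\lambda^t$. So every such bridge has mean length at most $K+\lambda/(1-\lambda)^2$.

Use this bound in place of (3) in the proof of Theorem 4.1(1), with $\max\{\pm y,0\}$ in place of $\gamma(\pm\eta)$. Since $-g_-<y<g_+$, every $K$-state DFSA earns at most $U(M)$ for large $K$. □

The remaining proofs use a lemma on correcting a single mistake.

**Lemma A.1.** *For each compact set of regular environments there is $C'$ with the following property. If a $K$-state SFSA makes a $d$-mistake in period $t$ with positive probability, then some SFSA with at most $K+t+C'(1+\ln(1/d))$ states earns strictly more. If the first automaton is deterministic, so is the second.*

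*Proof.* Fix a run $z_0,x_1,z_1,\dots,x_t,z_t$ of positive probability that ends in the mistake. Add copies of $z_0,\dots,z_{t-1}$, and start in the copy of $z_0$. The copy of $z_i$ has the same transitions as $z_i$, except that its transition to $z_{i+1}$ on $x_{i+1}$ is redirected to the next copy.

Redirect the last such transition to an automaton that follows the Bayesian rule from the posterior after $x_1,\dots,x_t$ for $R(d)$ periods and then stops. If $t=0$, start in that automaton. Behaviour changes only after the chosen run, where the continuation payoff rises by at least $cd/2$.

In any given period, the possible log-odds lie in one coset of $\Lambda\mathbb Z$. The truncated rule therefore needs at most $1+(\bar r-\underline r)/\Lambda$ updating states per period. □

### Proof of Theorem 5.1

Write $M=M^{p/q}$. Let $c'\in(0,1]$ be a lower bound for $\Lambda$, $\bar r-r_0$ and $r_0-\underline r$ on the compact set, and put $d=c'|\varepsilon|/q$. Then
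$$n+R(d)+\ln(1/d)=O\big(q+\ln(1/|\varepsilon|)\big),\tag{16}$$
uniformly over the set and over $p$ and $q$.

**(1)** Consider a history of length $t\le T-1$ reached by $M$. We claim that its log-odds is at least $d$ from both thresholds and that $M$'s decision is Bayesian. For $t=0$, this follows from the choice of $c'$. For $t\ge1$, it follows from (8), because $|\varepsilon|\le t|\varepsilon|\le g-|\varepsilon|$. Hence the history at $D$ is $d$-safe whenever $D\le T-R(d)$.

Take $\eta\equiv1$ and $s=\frac12\ln(1/\delta)$. For $t\in[0,s]$, the weights $\delta\mu^\theta e^t$ sum to at most $\sqrt\delta$. Closed paths have length divisible by $q$, so $G(e,e)\le1/(1-\delta^{q/2})$ under these weights.

By (9) and (10), Proposition 3.2(1) applies with $\Phi=sK/(1-\delta^{q/2})\le s(T-E)$, where $K$ is the size of the competing automaton. Therefore
$$\hat{\mathbb P}_\theta\big(D>T-R(d)\big)\le\beta^{-1}e^{s(1+R(d)-E)}.$$
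Since $\ln(1/\beta)=O(n)$, estimate (16) makes the right side at most $cd/(4\bar u)$ when $C$ is large enough. Proposition 3.2(2) now applies.

**(2)** By symmetry, take $\varepsilon>0$. Let $j^*\in\{\max I,\min I-1\}$ be such that $j^*+g\in\{\underline j,\bar j\}$.

Repeat a cycle of the counter through $0$ until at least $T+1$ signals have been used. Then move the counter to $j^*$ by a shortest path. This gives a history reached by $M$, of length $t\in[T+1,\ T+1+2n]$.

Since $t\varepsilon\ge g+\varepsilon$, equation (8) shows that $M$ makes a $d$-mistake at this history. Lemma A.1 and (16) give the result, after enlarging $C$ if necessary. □

### Proof of Theorem 5.2

Let $a_k$ and $p_k/q_k$ be the partial quotients and convergents of $\alpha$, and put $\varepsilon_k=q_k\alpha-p_k$. We use three classical facts.

- **(F1)** We have $q_{k+1}\ge a_{k+1}q_k$ and $0<|\varepsilon_k|<1/q_{k+1}$. If the $a_k$ are bounded, then $q_{k+1}/q_k$ is bounded, and there is $b>0$ with $\operatorname{dist}(t\alpha,\mathbb Z)\ge b/t$ for all integers $t\ge1$ (Khinchin, 1964).
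- **(F2)** For almost every $\alpha$, the sequence $(\ln q_k)/k$ has a finite limit, and for each $a$ the indices with $a_{k+1}\ge a$ have positive density (Einsiedler and Ward, 2011, Chapter 3).
- **(F3)** If $b_1,b_2,\dots$ are distinct integers, then $(b_ix)$ is uniformly distributed modulo one for almost every $x$. This is Weyl's theorem (Kuipers and Niederreiter, 1974, Chapter 1).

Call $k$ *good* if, for $q=q_k$, both $\underline j$ and $\bar j$ are at least $1/8$ from the integers. The thresholds do not depend on the prior. By (F3), within any fixed infinite set of indices, the good ones have relative lower density at least $1/2$ for almost every prior. For good $k$,
$$T\ge\frac1{8|\varepsilon_k|},\qquad\frac ET\le8C\left(\frac1{a_{k+1}}+|\varepsilon_k|\ln\frac1{|\varepsilon_k|}\right).\tag{17}$$

**(1)** Fix a sequence of indices along which $a_{k+1}\to\infty$. For almost every prior, infinitely many of them are good. Along these, (17) gives $E/T\to0$, and $T/n\ge a_{k+1}/(8C_1)\to\infty$. Theorem 5.1 gives both limits.

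**(2)** Let $\alpha$ satisfy (F2). Discard the null sets of priors associated with the countably many index sets $\{k:a_{k+1}\ge a\}$, $a\in\mathbb N$. Fix a remaining prior and $B\ge1$.

Choose $a\ge3$ so large that $8C/a<1/2$ and $(1-\delta)a/16\ge2BC_1$. For all large good $k$ with $a_{k+1}\ge a$, (17) gives $E\le T/2$. Since $q_k\ge2$,
$$(1-\delta^{q_k/2})(T-E)\ge(1-\delta)aq_k/16\ge2BC_1q_k.$$
By Theorem 5.1, $M^{p_k/q_k}$ is strictly $K$-optimal for every $K\in[BC_1q_k,\ 2BC_1q_k]$. For such $K$ it has at most $K/B$ states.

These intervals are disjoint because $a\ge3$. Each contributes $\ln2+o(1)$ to $\sum1/K$. By (F2), the number of them below $Z$ is at least a positive constant times $\ln Z$ for large $Z$. This proves the claim.

**(3)** We begin with two observations.

First, consider a half-open interval of log-odds of length $\Lambda$. From each of its points, exactly one signal keeps the log-odds in the interval. Following these signals rotates the interval, viewed as a circle, by the fraction $\alpha$ of its length.

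Second, by (F1), any $q_k$ consecutive points of an orbit of the unit circle lie within $1/q_k$ of $q_k$ equally spaced points. They therefore meet every arc of length $4/q_k$. Since $q_{k+1}/q_k$ is bounded, every orbit enters any arc of length $\zeta$ within $O(1/\zeta)$ steps.

Let $A$ be an optimal $K$-state SFSA, and put $d=b\Lambda/(4K)$. Obtain a DFSA $A'$ by selecting one transition of positive probability for each state and signal. We show that, for large $K$, $A'$ makes a $d$-mistake within $O(K)$ periods. Then $A$ does so with positive probability, and Lemma A.1 gives the result.

By (7), there is a half-open interval of length $\Lambda$ that contains $r_0$ and lies in $(\underline r+d,\bar r-d)$ for all large $K$. Follow the rotation in this interval for $K$ signals. If $A'$ stops, it makes a $d$-mistake. Otherwise it is in the same state after two of these $K+1$ histories. By (F1), their log-odds $y<y'$ satisfy $y'-y\ge4d$.

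Starting from $y'$, supply $h$-signals until the log-odds lies in $[\bar r+2d-\Lambda,\ \bar r+2d)$. Then follow the rotation in this interval until it lies in $[\bar r+d,\ \bar r+2d)$. This takes $O(K)$ signals, and the log-odds stays in $[\underline r+d,\ \bar r+2d)$ throughout.

If $A'$ takes $a^L$ along the way, or continues at the end, it makes a $d$-mistake. Otherwise it takes $a^H$ at some point. It then also takes $a^H$ when the same signals follow the history with log-odds $y$. There the log-odds is below $\bar r-2d$, so this is a $d$-mistake. □

### Proof of Corollary 5.1

Put $Q=K/(BC_1)$, where $C_1\ge1$. An interval of length $l$ contains $(3l/\pi^2+o(1))Q^2$ reduced fractions with denominator at most $Q$. So, for large $K$, at least a constant times $Q^2$ reduced fractions $p/q$ have $Q/2\le q\le Q$ and lie in the middle half of the box's range of $\alpha$.

For each such fraction, consider the $\alpha$ with
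$$\frac{c_0}{2K}\le q\alpha-p\le\frac{c_0}K,$$
where $c_0\in(0,1)$ is chosen below. For large $K$, these intervals lie in the box's range. Each has length at least $c_0/(2QK)$. They are disjoint, because distinct fractions $p/q$ and $p'/q'$ differ by at least $1/(qq')\ge1/(qK)$.

Fix $\Lambda$ and such an $\alpha$. As $r_0$ varies, $\underline j$ and $\bar j$ move at rate $q/\Lambda$. For large $K$, both are therefore at least $1/8$ from the integers for at least a third of the box's range of $r_0$.

At these environments, $T\ge K/(8c_0)$ and $E\le2CK$ for large $K$. Choose $c_0$ so that $(1-\delta)\big(1/(8c_0)-2C\big)\ge1$. By Theorem 5.1, $M^{p/q}$ is strictly $K$-optimal there, and it has $n\le C_1Q=K/B$ states.

The total measure of these environments is at least a constant times $Q^2\cdot c_0/(QK)=c_0/(BC_1)$, with the constant depending only on the box. □
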